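# Queries versus rounds in the geometric block model with corrupted nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chien, Tulino and Llorca gave two active learning algorithms for the geometric block model. One requests all its labels in a single batch, and the other runs a binary search. We determine how far algorithms of either kind can be improved when an adversary rewires $c\log n$ of the $n$ nodes. We consider two clusters of nearly equal size on the circle, with hidden features and known parameters $\theta_1\ge2\theta_2>0$ and $c>0$, and we allow $O(\log n)$ misclassified nodes. For an explicit nondecreasing function $\alpha$, the optimal number of label queries in $r$ rounds is
$$1+n^{\alpha(c/2)}+n^{\alpha(c)/r}$$
up to polylogarithmic factors. The lower bound holds even if the features are revealed, and the upper bound is attained in polynomial time. In particular, whenever $\theta_1>1$ there is an interval of $c$ in which polylogarithmically many adaptive queries suffice, while every fixed number of rounds requires polynomially many.

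## 1 Introduction

Community detection asks for the latent groups of a network. When the edges do not determine these groups, one can turn to *active learning* and pay for the labels of a few chosen nodes. In the stochastic block model (SBM), a sub-linear number of labels can give exact recovery below the unsupervised threshold (Gadde et al. 2016).

The geometric block model (GBM) of Galhotra et al. (2018) replaces the independent edges of the SBM by proximity in a hidden feature space. Chien, Tulino, and Llorca (2020) introduced active learning in this model, for radius parameters $\theta_1\ge2\theta_2$. Both of their algorithms begin by deleting edges that lie in few triangles. The first then runs the sequential bisection algorithm $S^2$ (Dasarathy, Nowak, and Zhu 2015). The second queries one node per component, all at once. Their theoretical bounds favor the first algorithm and their synthetic experiments favor the second. On real networks, where the model is uncertain, they use a version of the first.

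This raises the question of whether sequential querying is ever necessary in the GBM. We show that it becomes necessary after a very small departure from the model, namely $\Theta(\log n)$ nodes with arbitrary edges. In the SBM, corrupted nodes essentially cost a proportional number of extra errors (Liu and Moitra 2022). In the GBM they can splice the two clusters into a Möbius band whose seam is invisible in the graph and must be found by queries.

### Contributions

We work with $\theta_1\ge2\theta_2>0$, cluster sizes that differ by at most $n^{2/3}$, $c\log n$ corrupted nodes, and $O(\log n)$ permitted errors. The function $\alpha$ is defined in (1).

- **Lower bound (Theorem 4.6).** Up to polylogarithmic factors, every algorithm needs $n^{\alpha(c/2)}$ queries, and every $r$-round algorithm needs $n^{\alpha(c)/r}$.
- **Matching algorithm (Theorem 4.1).** A polynomial-time algorithm that knows $\theta_1,\theta_2,c$, but not the features, attains these bounds for every $r$.
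- **A rigidity lemma (Lemma 4.2).** Two forbidden motifs determine the labels locally, unless a bounded number of empty intervals have total length at least twice the intra-cluster radius. This length is best possible, which is why the exponents match.

Chien et al. take clusters of exactly equal size. Under that promise our upper bound is unchanged, and our lower bound holds with $\alpha-\frac12$ in place of $\alpha$. The gap between polylogarithmic and polynomial complexity survives (Remark 4.2), but we do not claim matching exponents in that case.

### Related work

**Recovery in geometric models.** Galhotra et al. (2023) show that unsupervised exact recovery is impossible if $\theta_1<1$ or $\theta_1-\theta_2<\frac12$, and they give sufficient conditions by triangle counting. Yu and Su (2026) improve the sufficient conditions. They observe that the common neighbors of two non-adjacent nodes of one cluster form a clique, and our four-cycle rule is a form of this observation. Neither paper treats queries or corruptions. The idea of labeling small patches and then aligning them comes from work on models with observed features (Sankararaman and Baccelli 2018; Gaudio, Niu, and Wei 2024).

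**Active learning on graphs.** We take from $S^2$ the idea of searching along a path whose ends disagree. The cost $M^{1/r}$ of searching $M$ ordered locations in $r$ rounds is classical. Basu et al. (2026) prove adaptivity gaps in the SBM for a different oracle, which reveals neighbors.

**Node corruptions.** Our adversary is the node adversary of Liu and Moitra (2022); see also Cai and Li (2015). Bressan et al. (2026) use queries to locate adversarial nodes attached to a graph with good vertex expansion. The GBM has poor expansion, and our goal is to label its clusters.

## 2 Notation and the corrupted geometric block model

Logarithms are natural, $\theta_1,\theta_2,c$ are fixed, and $n$ is large. The notation $\tilde O(\cdot)$ hides a power of $\log n$. That power and all constants may depend on $\theta_1,\theta_2,c$.

The usual GBM has radii $\theta_1\frac{\log n}{n}$ and $\theta_2\frac{\log n}{n}$ on a circle of length one. We rescale so that the first radius is $1$.

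**Definition 2.1 (GBM).** Let $\mathbb T$ be a circle of length $\Lambda=n/(\theta_1\log n)$, and let $b=\theta_2/\theta_1\in(0,\frac12]$. Each node $u\in V=[n]$ has a label $\sigma(u)\in\{\pm1\}$ and an independent uniform feature $X_u\in\mathbb T$. In the graph $G$, two nodes with equal labels are adjacent if and only if their features are within distance $1$. Two nodes with different labels are adjacent if and only if their features are within distance $b$. We call $\sigma$ *nearly balanced* if $|\sum_u\sigma(u)|\le n^{2/3}$.

We identify $u$ with the point $(X_u,\sigma(u))$ on one of the two *tracks* of $\mathbb T\times\{\pm1\}$. The features are almost surely distinct. "Distance" refers to the circle and "hops" to a graph.

**Definition 2.2 (Corruption and queries).** Let $t=\lfloor c\log n\rfloor$. An adversary who knows $\sigma$ and $X$ chooses a set $B$ of at most $t$ nodes and a graph $G'$ on $V$ with $G'-B=G-B$. An *$r$-round algorithm* sees $G'$ and requests true labels in at most $r$ batches, each of which may depend on earlier answers. The *error* of its output $\hat\sigma$ is the Hamming distance from $\hat\sigma$ to $\{\sigma,-\sigma\}$.

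*Remark 2.1.* For $c>0$, error of order $\log n$ is unavoidable with $o(n)$ queries. Take $\sigma$ uniformly random, and rewire $t$ random nodes as if their labels were reversed. Then $B$ is independent of $G'$, so the queries find only $o(t)$ of its nodes in expectation.

### Limits of learning in few rounds

Define
$$\alpha(s)=\begin{cases}1-\theta_1+s+s\log(\theta_1/s),&0\le s\le\theta_1,\\ 1,&s>\theta_1,\end{cases}\tag{1}$$
with $\alpha(0)=1-\theta_1$. Roughly $n^{\alpha(s)}$ disjoint unit arcs contain at most $s\log n$ nodes. By Theorems 4.1 and 4.6, the optimal query exponent for $r$ rounds is
$$\max\{0,\ \alpha(c/2),\ \alpha(c)/r\}.$$
Table 1 lists it for parameters at which the uncorrupted model needs no queries (Galhotra et al. 2023).

| $c$ | 5 | 6 | 9 | 12 | 14 | 18 |
|---|---|---|---|---|---|---|
| 1 round | 0 | 0.43 | 1 | 1 | 1 | 1 |
| 2 rounds | 0 | 0.22 | 0.50 | 0.50 | 0.76 | 1 |
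| 3 rounds | 0 | 0.14 | 0.33 | 0.43 | 0.76 | 1 |
| unlimited | 0 | 0 | 0 | 0.43 | 0.76 | 1 |

*Table 1: Optimal query exponents for $\theta_1=9$ and $\theta_2=1$.*

If $\theta_1>1$, then $\alpha$ has a unique zero $c_0>0$. For $c_0<c\le2c_0$, polylogarithmically many queries suffice, and the number of rounds needed to achieve this is $\Theta(\log n/\log\log n)$.

## 3 An active learning algorithm in the corrupted GBM

The algorithm has two phases. Phase 1 labels a neighborhood of each node and measures how many deletions would make that labeling ambiguous. Phase 2 queries the most fragile places directly and searches through the remaining ones.

**Definition 3.1.** A $\pm1$ labeling of a graph is *admissible* if

1. in no induced three-node path does the middle label differ from both end labels, and
2. no induced four-cycle has four equal labels.

Together these rules force opposite nodes of an induced four-cycle to have different labels.

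Let $C_0$ and $\ell$ be the integer constants of Lemma 4.3(a,b) below, and put
$$m=\lceil 8/b\rceil,\quad k=4\ell+25m,\quad K=4(k+1+3m)+25m,\quad R=17K,\quad L=18K.$$
Obtain $H$ from $G'$ by deleting all edges at nodes of degree above $(2C_0+c)\log n$. Write $N_j(v)$ for the set of nodes within $j$ hops of $v$ in $H$.

**Margins.** Set $w(v)=0$ if $|N_k(v)|\le2t$, if $|N_R(v)|>2RC_0\log n$, or if $H[N_K(v)]$ has no admissible labeling. Otherwise fix such a labeling $\lambda_v$ with $\lambda_v(v)=1$. Let $w(v)$ be the least size of a set $Z$ for which $H[N_K(v)\setminus Z]$ has an admissible labeling that equals neither $\lambda_v$ nor $-\lambda_v$ on $N_{k+1}(v)\setminus Z$. If there is no such set, let $w(v)=\infty$.

Call $v$ *weak* if $w(v)\le t/2$, and *strong* otherwise. Call it a *suspect* if $t/2<w(v)\le t$. Let $H^\circ$ be the subgraph of $H$ induced by the strong nodes.

**Signs and probes.** For each edge $uv$ and each node $v$ of $H^\circ$, define
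$$\chi(uv)=\operatorname{sign}\sum_{z\in N_k(u)\cup N_k(v)}\lambda_u(z)\lambda_v(z),\qquad \sigma^*(v)=\operatorname{sign}\sum_{z\in N_k(v)}\lambda_v(z)\sigma(z),$$
where $\operatorname{sign}0=1$. The signs $\chi$ are computed without queries. To *probe* $v$ is to query all of $N_k(v)$, which reveals $\sigma^*(v)$ at a cost of $O(\log n)$ queries.

**Anchors.** Let $\mathcal D$ consist of the components of $H^\circ$ and, for every strong $v$, those components of $H^\circ-N_{3K}(v)$ that are not contained in $N_R(v)$. Choose *anchors* greedily, each time taking a node that lies in the most members of $\mathcal D$ not yet hit, until all members are hit.

**Separators.** In a forest with $M$ marked nodes, a *$q$-separator* is a set of at most $q$ nodes whose removal leaves at most $M/q$ marks in each component. To find one, root the trees, repeatedly select a lowest node whose subtree has more than $M/q$ marks, and discard that subtree.

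> **Algorithm 1: Motif margins with an $r$-round search**
>
> **Phase 1.** Compute $H^\circ$, the signs and the anchors. Take a spanning forest $F$ of $H^\circ$, with one tree per component, and a labeling $\varphi$ with $\varphi(u)\varphi(v)=\chi(uv)$ on $F$. If some edge of $H^\circ$ fails this equation, choose one and call it $e_0$. Mark the suspects and their neighbors in $H^\circ$. Let $q$ be the least positive integer such that $q^r$ exceeds the number of marks.
>
> **Phase 2.** In round 1, query the weak nodes. Also probe the anchors, a $q$-separator of $F$, and the ends of $e_0$ if it exists. Write $\psi=\sigma^*\varphi$.
>
> - **(i)** If two probed nodes in one tree differ in $\psi$, take a shortest path of $F$ joining such a pair. In each remaining round, probe a $q$-separator of the interior of the path, and pass to a shortest subpath whose ends are probed and differ in $\psi$. Let $v_0$ be an end of the final path.
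> - **(ii)** Otherwise, if $e_0$ exists, let $v_0$ be an end of $e_0$.
> - **(iii)** Otherwise, leave $v_0$ undefined.
>
> **Output.** If $v_0$ is defined, delete $N_{3K}(v_0)$ from $H^\circ$. In each remaining component that has an anchor, start from $\sigma^*$ at one anchor and propagate along a spanning tree, multiplying by $\chi$. Give the weak nodes their queried labels, and label all other nodes arbitrarily.

## 4 Analysis

Proofs of the lemmas are in the Supplement.

### Analysis of Algorithm 1

**Theorem 4.1.** Assume $\theta_1\ge2\theta_2>0$, $c\ge0$ and $1\le r\le\log n$, and let $\sigma$ be nearly balanced. With probability $1-o(1)$ over the features, the following holds against every adversary. Algorithm 1 uses at most $r$ rounds and
$$\tilde O\big(1+n^{\alpha(c/2)}+n^{\alpha(c)/r}\big)$$
queries, and its error is $O(\log n)$. If $c=0$, its error is zero. Its running time is polynomial in $n$, with a degree that depends on $\theta_1,\theta_2,c$.

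The proof uses four lemmas. A *barrier* is a union of at most $m$ open intervals of $\mathbb T\times\{\pm1\}$ whose measure, summed over both tracks, is at least $2$. A unit arc taken on both tracks is one example. A set $U$ of nodes is *solid* on an arc $J$ if every barrier inside $J\times\{\pm1\}$ contains a node of $U$.

**Lemma 4.2 (Rigidity).** The labeling $\sigma$ is admissible on every induced subgraph of $G$. Let $J$ be an arc of bounded length, let $J^+$ extend it by $3m$ at each end, and let $U$ be solid on $J^+$. Then:

(a) every admissible labeling of $G[U]$ equals $\sigma$ or $-\sigma$ on $U\cap J$;

(b) any two nodes of $U\cap J$ are within $4|J|+25m$ hops in $G[U\cap J^+]$.

Let $W(v)=[X_v-L,X_v+L]$. Call $v$ *$s$-thin* if some barrier inside $W(v)\times\{\pm1\}$ contains at most $s\log n$ nodes.

**Lemma 4.3.** There are integer constants $C_0,\ell$ such that, for nearly balanced $\sigma$, with probability $1-o(1)$:

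(a) every unit arc contains at most $C_0\log n$ nodes;

(b) every arc of length $\ell$ contains more than $2t$ nodes;

(c) for $s\in\{c/2,c\}$, there are $\tilde O(n^{\alpha(s)})$ $s$-thin nodes.

The next two lemmas hold on this event, for every adversary.

**Lemma 4.4.** There are $\tilde O(1+n^{\alpha(c/2)})$ weak nodes and anchors, and $\tilde O(1+n^{\alpha(c)})$ marked nodes.

Call a strong node $v$ *misled* if $|B\cap N_K(v)|\ge w(v)$. Call an edge $uv$ of $H^\circ$ *violated* if $\chi(uv)\ne\sigma^*(u)\sigma^*(v)$.

**Lemma 4.5.** Misled nodes are suspects, and any two of them are within $2K$ hops in $H$. Every violated edge has a misled end. If $v\notin B$ is strong and not misled, then $\sigma^*(v)=\sigma(v)$.

*Proof of Theorem 4.1.* Work on the event of Lemma 4.3. The algorithm queries the weak nodes, and it probes the anchors and at most $rq+2$ other nodes. Lemma 4.4 gives $q=\tilde O(1+n^{\alpha(c)/r})$, and the query bound follows. Each margin is found by trying $3^{O(\log n)}$ partial labelings, and $|\mathcal D|\le n^2+n$. Hence the running time is polynomial.

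We claim that in cases (i) and (ii), $v_0$ is an end of a violated edge. An edge of $F$ is violated exactly when $\psi$ differs at its ends, so in case (i) the current path always contains a violated edge. By minimality its interior contains no probed node. The number of marks in the interior therefore falls by a factor of at least $q$ in each round, including the first, and it is zero after round $r$. Both ends of a violated edge are marked, by Lemma 4.5, so the final path is that edge. In case (ii), the ends $u,v$ of $e_0$ have $\psi(u)=\psi(v)$, and so $\sigma^*(u)\sigma^*(v)=\varphi(u)\varphi(v)\neq\chi(uv)$.

In these two cases all misled nodes lie in $N_{3K}(v_0)$, so no violated edge survives the deletion. Every strong node outside $N_R(v_0)$ lies in a remaining component with an anchor. It therefore receives the label $\sigma^*$.

In case (iii), $\chi(uv)=\varphi(u)\varphi(v)$ on all of $H^\circ$, so $\psi$ is constant across every edge that is not violated. The output at a strong node $u$ is $\psi(a)\varphi(u)$, where $a$ is any anchor in its component; all these anchors agree. If no node is misled, this output is $\sigma^*(u)$. Otherwise let $v_0$ denote any misled node. Each strong $u\notin N_R(v_0)$ is joined to an anchor in $H^\circ-N_{3K}(v_0)$, where no edge is violated. Its output is again $\sigma^*(u)$.

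By Lemma 4.5, all errors lie in $B\cup N_R(v_0)$, or in $B$ if no node is misled. Since $v_0$ is strong, $|N_R(v_0)|=O(\log n)$. If $c=0$, then $B$ is empty and no node is misled. ∎

*Remark 4.1.* If every node with $w(v)\le t$ is declared weak, then no node is misled. The same proof, with $c$ in place of $c/2$ in Lemma 4.4, shows that one round of $\tilde O(1+n^{\alpha(c)})$ queries labels every uncorrupted node correctly. By the next theorem, this exponent is optimal for one round. We leave open the exponent of this stricter goal for $r\ge2$.

### Analysis of arbitrary algorithms

**Theorem 4.6.** Assume $\theta_1\ge2\theta_2>0$ and $c>0$. There is a constant $\gamma>0$ for which the following holds for large $n$. Let $\Delta\ge\log n$, and put
$$\Gamma(s)=\frac{\gamma\,n^{\alpha(s)}}{\Delta\sqrt{\log n}}.$$
Consider a randomized $r$-round algorithm that makes at most $Q$ queries and may also see the features. Suppose that, for every nearly balanced $\sigma$ and every adversary, its error is at most $\Delta$ with probability at least $\frac12$. Then
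$$\min\{(Q+1)^r,\,2^Q\}\ge\Gamma(c)\qquad\text{and}\qquad Q+1\ge\Gamma(c/2).$$
If $n$ is even and success is required only for clusters of exactly equal size, the same inequalities hold with $\Gamma/\sqrt n$ in place of $\Gamma$.

Identify $\mathbb T$ with $[0,\Lambda)$. A *cell* is an interval $[z-1,z)$, where $z$ is an integer with $2\le z\le\Lambda-1$.

**Lemma 4.7.** Let $s>0$ satisfy $\alpha(s)>0$, and let $\nu=\lfloor\min(s,\theta_1)\log n\rfloor$. With probability $1-o(1)$, there are $\Omega(n^{\alpha(s)}/\log^{3/2}n)$ cells that contain exactly $\nu$ nodes.

*Proof of Theorem 4.6.* Fix $s\in\{c,c/2\}$. We may assume that $n^{\alpha(s)}/(\Delta\sqrt{\log n})$ exceeds a large constant, since otherwise the corresponding inequality is trivial for small $\gamma$.

On the event of Lemma 4.7, keep every $(\lfloor2\Delta/\nu\rfloor+1)$-th cell among those with exactly $\nu$ nodes. This supplies right endpoints $z_1<\dots<z_M$, for a deterministic number
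$$M=\Omega\Big(\frac{n^{\alpha(s)}}{\Delta\sqrt{\log n}}\Big).$$
These points depend only on $X$. They cut the circle into $M$ arcs, each containing more than $2\Delta$ nodes.

To *twist* at $z_j$ is to exchange the radii $1$ and $b$ for every pair with $X_u<z_j\le X_v\le X_u+1$. In each such pair, $u$ lies in the cell $[z_j-1,z_j)$. A twist therefore requires only $\nu$ corrupted nodes. We draw $\sigma$ uniformly from $\{\pm1\}^n$ and consider two adversaries.

**One twist ($s=c$).** The adversary chooses $j\in[M]$ uniformly and twists at $z_j$, using $\nu\le t$ nodes. Let $\xi$ equal $\sigma$ on $[0,z_j)$ and $-\sigma$ on $[z_j,\Lambda)$. Then $G'$ is the GBM graph of $(X,\xi)$ with the two radii exchanged for the pairs that straddle the origin. In particular, $G'$ is a function of $(X,\xi)$ alone. Given $X$ and $j$, the labeling $\xi$ is uniform, so $j$ is independent of $(X,\xi)$.

Fix $X$, $\xi$ and the algorithm's coins. A query to $u$ reveals only whether $X_u<z_j$. A batch of at most $Q$ queries thus has at most $Q+1$ outcomes as $j$ varies. There are consequently at most $\min\{(Q+1)^r,2^Q\}$ possible outputs. Any two of the $M$ possible labelings agree on more than $2\Delta$ nodes and also disagree on more than $2\Delta$ nodes. Each output therefore succeeds for at most one $j$, and the success probability is at most
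$$\min\{(Q+1)^r,2^Q\}/M.\tag{2}$$

**Two twists ($s=c/2$).** The adversary chooses $j\in[M-1]$ uniformly and twists at both $z_j$ and $z_{j+1}$, using $2\nu\le t$ nodes. Let $\xi$ equal $-\sigma$ on $[z_j,z_{j+1})$ and $\sigma$ elsewhere. Now $G'$ is exactly the GBM graph of $(X,\xi)$, and again $j$ is independent of $(X,\xi)$.

Fix $X$, $\xi$ and the coins, and consider the run in which every answer agrees with $\xi$. It queries nodes in at most $Q$ of the arcs. For each $j$ whose arc is missed, this is the actual run, and its output succeeds for at most one such $j$. The success probability is at most
$$(Q+1)/(M-1).\tag{3}$$

A uniform $\sigma$ is nearly balanced with probability $1-o(1)$. So with probability at least $\frac12-o(1)$, the algorithm succeeds and the event of Lemma 4.7 holds. Comparing with (2) and (3) proves the first assertion.

For the second, a uniform $\sigma$ is exactly balanced with probability $\Theta(n^{-1/2})$, independently of $X$. The same joint event then has probability $\Omega(n^{-1/2})$, and we again compare with (2) and (3). ∎

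*Remark 4.2.* Take $\theta_1=9$, $\theta_2=1$ and $c=9$, so that $\alpha(c/2)<0$ and $\alpha(c)=1$. Algorithm 1 with $\lfloor\log n\rfloor$ rounds uses polylogarithmically many queries. Every one-round policy, including querying one node per component, needs $n^{1-o(1)}$ queries to achieve error $n^{o(1)}$. With exactly equal clusters it still needs $n^{1/2-o(1)}$.

# Supplement

## 5 Proof of Lemma 4.2

Two neighbors of a node that both lie in the other cluster are within distance $2b\le1$, so they are adjacent. In a four-cycle inside one cluster, the two neighbors of the leftmost node are within distance $1$, so the cycle has a chord. Thus $\sigma$ is admissible.

For (a), let $\tau$ be admissible on $G[U]$ and put $\rho=\sigma\tau$. We must show that $\rho$ is constant on $U\cap J$. In Steps 1–4, "node" means a node of $U$, and a set is *empty* if it contains no such node.

**Step 1: there is a full arc on each side of $J$.** Let $\varepsilon=b/4\le\frac18$. Call an arc of length $3$ *full* if it contains no empty open interval of length $\varepsilon$ on either track. Each of the two parts of $J^+\setminus J$ splits into $m$ arcs of length $3$. If none of these $m$ arcs were full, their empty intervals would have total length $m\varepsilon\ge2$ and would form an empty barrier. So there are full arcs $J_1$ to the left of $J$ and $J_2$ to its right.

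**Step 2: $\rho$ is constant on a full arc.** Let $u,v$ lie in the arc on opposite tracks, with $X_v-X_u\in[\frac34,1]$. Choose $u'$ on the track of $u$ in $(X_v-\varepsilon,X_v)$, and $v'$ on the track of $v$ in $(X_u,X_u+\varepsilon)$. Then $u,u',v,v'$ is a four-cycle. Its diagonals join opposite tracks at distances greater than $\frac12\ge b$, so it is induced. Hence $\tau(u)\ne\tau(v)$, which means $\rho(u)=\rho(v)$.

Consecutive nodes on one track of the arc have positions $x<x'\le x+\frac18$. The intervals $(x'+\frac34,x+1)$ and $(x'-1,x-\frac34)$ have length at least $\frac18$, and one of them lies in the arc. That interval contains a node of the other track, whose value of $\rho$ agrees with both. Thus $\rho$ is constant on the arc. Let $\rho_1,\rho_2$ be its values on $J_1,J_2$.

**Step 3: a first disagreement forces empty space.** Suppose that $\rho$ is not constant on the arc that runs from the left end of $J_1$ to the right end of $J_2$. Let $v$ be the leftmost node there with $\rho(v)\ne\rho_1$, and let $g$ be its distance from the preceding node on either track. Solidity gives $g<1$. We claim that there is an empty set
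$$E\subset(X_v-2,X_v)\times\{\pm1\}$$
of measure at least $1+g$ that is a union of at most $1/b+5$ intervals.

By symmetry, assume $X_v=0$, $\sigma(v)=+1$ and $\rho_1=+1$. Then $\tau(v)=-1$. Since $v$ lies to the right of $J_1$, we have $\tau=\sigma$ on $[-2,0)$. Let $P$ be the set of positions of the nodes in $[-1,0)$ on the $+$ track, and define
$$S=(-1,0)\cap\bigcup_{p\in P}[p,p+2b),\qquad E_+=\big((-1,0)\setminus S\big)\times\{+1\},\qquad E_-=(S-b)\times\{-1\}.$$
The set $E_+$ is empty by construction. Suppose that $E_-$ contains a node $z$. Then $z$ is within distance $b$ of a node $u$ on the $+$ track with $X_u\in P$, and $X_z<-b$. So $z,u,v$ is an induced path with $\tau$-labels $-1,+1,-1$, which is forbidden. Hence $E_-$ is also empty. The measures of $E_+$ and $E_-$ sum to $1$.

Let $E=E_+\cup E_-\cup\big((-g,0)\times\{\pm1\}\big)$, which is empty. Consider $y\in(-g,0)$ with $(y,-1)\in E_-$. Some $p\in P$ has $y+b<p+2b$, and $p\le-g<y$. Thus $y\in S$, and so $(y,+1)\notin E_+$. At every $y\in(-g,0)$, therefore, at least one of the two tracks is missing from $E_+\cup E_-$. It follows that $|E|\ge1+g$. Finally, $S$ has at most $1/(2b)+1$ components, which gives the bound on the number of intervals.

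**Step 4: combining the two sides.** Let $v'$ be the rightmost node of the same arc with $\rho(v')\ne\rho_2$, and let $g'$ be its distance from the next node. The mirror image of Step 3 gives an empty set $E'$ to the right of $v'$ with $|E'|\ge1+g'$.

If $X_v\le X_{v'}$, then $E$ and $E'$ are disjoint. If $X_{v'}<X_v$, then $\rho_1=\rho(v')\ne\rho_2$. A node strictly between $v'$ and $v$ would need both values, so there is none. Hence $g=g'$ and $|E\cap E'|\le2g$.

In both cases $|E\cup E'|\ge2$. This set lies in $J^+\times\{\pm1\}$ and is a union of at most $2/b+10\le m$ intervals. Their interiors form an empty barrier, a contradiction. This proves (a).

For (b), note that $U\cap J^+$ is also solid on $J^+$. Reversing $\sigma$ on one component of $G[U\cap J^+]$ preserves admissibility, so by (a) all of $U\cap J$ lies in one component. Alternate nodes of a shortest path form an independent set, and such a set has at most $|J^+|+1$ nodes on each track. The path therefore has at most $4|J^+|+3\le4|J|+25m$ edges. ∎

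## 6 Proof of Lemma 4.3

An arc of length $a$ contains a binomial number of nodes with mean $a\theta_1\log n$. For large $C_0$ and $\ell$, parts (a) and (b) follow from Chernoff bounds and a union bound over $O(n)$ arcs with endpoints on a grid.

Part (c) is trivial for $s\ge\theta_1$, so let $s<\theta_1$. Condition on $X_v$ and place a grid of mesh $1/\log n$ on $W(v)$. Shrink each interval of a barrier until its ends lie on the grid. There are $O(\log^{2m}n)$ possible results, each of measure at least $2-2m/\log n$.

The number $Y$ of nodes other than $v$ in one such set is a sum of independent indicators. Since $\sigma$ is nearly balanced, its mean is $\mu\ge\theta_1\log n-O(1)$. For $s>0$, take $x=s/\theta_1$ to get
$$\mathbb P(Y\le s\log n)\le x^{-s\log n}\,\mathbb E[x^Y]\le x^{-s\log n}e^{-\mu(1-x)}=O(n^{\alpha(s)-1}).$$
For $s=0$, the same bound follows from $\mathbb P(Y=0)\le e^{-\mu}$. The expected number of $s$-thin nodes is thus $O(n^{\alpha(s)}\log^{2m}n)$. Markov's inequality, with one more factor of $\log n$, finishes the proof. ∎

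## 7 Proof of Lemma 4.4

An uncorrupted node has degree at most $2C_0\log n+t$ in $G'$. Hence $H-B=G-B$. Moreover, $H$ has maximum degree $O(\log n)$.

Call $v$ *clean* if $W(v)$ contains no node of $B$ and no $H$-neighbor of $B$. All but $O(\log^3n)$ nodes are clean. If $v$ is clean, every node within distance $L-1$ of $v$ has the same neighbors in $H$ as in $G$. In particular, the balls of at most $L-1$ hops around $v$ are the same in the two graphs.

**Margins.** Let $v$ be clean and not $s$-thin. We show that $w(v)>s\log n$. The set $V$ is solid on $W(v)$. By Lemma 4.2(b), $N_k(v)$ contains every node within distance $\ell$ of $v$, and $N_K(v)$ contains every node within distance $k+1+3m$. Lemma 4.3 gives $|N_k(v)|>2t$ and $|N_R(v)|\le2RC_0\log n$. Also $\sigma$ is admissible on $H[N_K(v)]$, so $\lambda_v$ is defined.

Let $J$ be the arc of radius $k+1$ about $X_v$, which contains $N_{k+1}(v)$. If $|Z|\le s\log n$, then $N_K(v)\setminus Z$ is solid on $J^+$. By Lemma 4.2(a), all its admissible labelings equal $\pm\sigma$ on $N_{k+1}(v)\setminus Z$. Taking $Z=\emptyset$ shows that the same is true of $\lambda_v$. Hence $w(v)>s\log n$.

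With $s=c/2$, this bounds the number of weak nodes. With $s=c$, it bounds the number of suspects, and the degree bound then controls the number of marks.

**Anchors.** Call a node *regular* if it is clean and not $(c/2)$-thin. Regular nodes are strong. Let $T$ consist of all nodes within distance $L$ of an irregular node, or of one of the points $0,\Lambda/2$. Then $|T|=\tilde O(1+n^{\alpha(c/2)})$. A greedy hitting set is at most $1+\log|\mathcal D|$ times as large as a smallest one (Lovász 1975). It therefore suffices to show that $T$ meets every $D\in\mathcal D$.

Suppose that $D\cap T=\emptyset$, where $D$ is a component of $H^\circ-N_{3K}(v)$ containing a node $u\notin N_R(v)$. Let $A$ be the arc of radius $4K$ about $X_v$. The node $u$ is regular. If it lay in $A$, Lemma 4.2(b) would put it within $16K+25m\le R$ hops of $v$ in $H$. So $u$ lies outside $A$.

Now take any $y\in D$ outside $A$, and let $y'$ be the next node along the circle in either direction. All nodes of $W(y)$ are regular, since $y\notin T$. By solidity, $y'$ is within distance $1$ of $y$. Lemma 4.2(b) joins the two by a path in $H^\circ$ with at most $4+25m\le K$ edges. If this path met $N_{3K}(v)$, then $v\in N_{4K}(y)$, and since $y$ is clean, $y$ would lie in $A$. Thus $y'\in D$.

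One of the points $0,\Lambda/2$ lies outside $A$. Walk from $u$ toward that point through consecutive nodes, in the direction that avoids $A$. The walk stays in $D$ and comes within distance $1$ of the point, so it reaches $T$. This is a contradiction. If $D$ is a component of $H^\circ$ itself, the same walk applies with $A=\emptyset$. ∎

## 8 Proof of Lemma 4.5

A misled node $v$ satisfies $t/2<w(v)\le|B\cap N_K(v)|\le t$, so it is a suspect. The $K$-hop balls of two misled nodes each contain more than $t/2$ nodes of $B$. They therefore intersect, and the two nodes are within $2K$ hops.

Let $v$ be strong and not misled. Since $H-B=G-B$, the labeling $\sigma$ is admissible on $H[N_K(v)\setminus B]$. By the definition of $w(v)$, there is a sign $\epsilon_v$ with
$$\sigma=\epsilon_v\lambda_v\quad\text{on }N_{k+1}(v)\setminus B.$$
As $|N_k(v)|>2t$, uncorrupted nodes form a majority of $N_k(v)$, and so $\sigma^*(v)=\epsilon_v$. If $v\notin B$, then $\lambda_v(v)=1$ gives $\sigma^*(v)=\sigma(v)$.

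Finally, let $uv$ be an edge of $H^\circ$ with neither end misled. The set $N_k(u)\cup N_k(v)$ lies in $N_{k+1}(u)\cap N_{k+1}(v)$ and has more than $2t$ nodes. Each of its uncorrupted nodes $z$ satisfies $\lambda_u(z)\lambda_v(z)=\epsilon_u\epsilon_v$. Hence $\chi(uv)=\sigma^*(u)\sigma^*(v)$, and the edge is not violated. ∎
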